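# Learning couplings from the Extended Plefka likelihood with hidden nodes: lower bounds on the error

Claude

*Autonomous unpublished manuscript*

## Abstract

Bravi and Sollich used the Extended Plefka Expansion to infer hidden states in a linear Langevin network, and suggested maximizing the resulting likelihood to learn the couplings. We prove limits on this procedure for infinitely long data and no feedback from observed to hidden nodes.

For hidden-to-hidden couplings we consider a large, stable Gaussian network with symmetry parameter $\eta>-1$, known hidden-to-observed couplings, and more observed than hidden nodes. Exact maximum likelihood then makes no error. In contrast, an error of order one remains whenever the Plefka fluctuation term is replaced by any function of the same pair products of couplings. At weak coupling the relative squared error is asymptotically at least $(1+\eta)/4$, and this constant is sharp when observed nodes greatly outnumber hidden ones. Without constraints, the Plefka likelihood is unbounded above once there are four hidden nodes.

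When hidden nodes do not interact, we prove a sharp inequality between the exact and Plefka information rates. In that case we also show that weak Gaussian hidden-to-observed couplings are overestimated by a diverging factor.

## 1. Introduction

A model of a partially observed network poses two problems. One has to reconstruct the hidden trajectories at given couplings, and one has to estimate the couplings. Both are governed by the same path integral, so a good approximation for the first is a natural candidate for the second. Mean field learning rules have been derived in this spirit for networks of binary and continuous units [5, 6].

For linear Langevin dynamics, Bravi and Sollich [1] treated the first problem with the Extended Plefka Expansion [2]. Their posterior means are exact, and for Gaussian couplings their posterior variances agree with independent calculations in the large network limit [3, 4]. They proposed to learn couplings by maximizing the Plefka likelihood and left the accuracy of this open. Here we ask how accurate it can be, and how much could be gained by refining the approximation.

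Earlier work points in both directions. Factorized variational approximations can give inconsistent parameter estimates in state space models [7, 8], and mean field learning in Boltzmann machines needs a linear response correction [9]. On the other hand, an Onsager term is known to cure an instability of naive mean field inference [10]. Free energies containing such a term are also accurate for random linear models [11, 12]. Those accuracy results concern couplings drawn from the ensemble, whereas an estimate of the couplings is chosen by optimization.

We show that the Onsager term does not rescue learning here, and that no function of the same inputs does. The Plefka likelihood is the difference of an exact data term and a fluctuation term that does not change when the two couplings between a pair of nodes both change sign. Near the true network, the data term can always be increased by such sign changes. This gives a lower bound for a whole class of approximations, with a sharp constant at weak coupling. We know of no earlier bound of this kind.

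Section 2 sets out the exact and approximate likelihoods. Section 3 treats hidden-to-hidden couplings and contains the main bounds. Section 4 treats hidden-to-observed couplings when the hidden nodes do not interact. Appendix A proves a lemma on the gradient of the data term.

## 2. The Plefka likelihood with hidden nodes

There are $N$ hidden nodes $i,l$ and $M$ observed nodes $a$, with

$$
\partial_t x=(J-\lambda)x+\xi,\qquad \partial_t y=Kx+\xi' . \tag{2.1}
$$

Here $\lambda>0$ is known, $J_{ii}=0$, and $\xi,\xi'$ are independent unit white noises. This is the model of [1] without observed-to-hidden couplings, after the known drift among the observed nodes has been subtracted from their trajectories.

We call $J$ stable if all eigenvalues of $J-\lambda$ have negative real part. The data come from a stable network $(J_0,K_0)$. We work directly with log-likelihoods per unit time, relative to white noise, for an infinite observation window. There is therefore no sampling error.

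Throughout, $\int$ means $\int_{\mathbb R}d\omega/2\pi$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle X,X'\rangle=\operatorname{tr}X^TX'$. We set

$$
z=\lambda+\mathrm i\omega,\qquad Y=z-J,\qquad W=K^TK,\qquad Q=(Y^\dagger Y+W)^{-1}.
$$

### 2.1. Data term

The power spectrum of $\partial_t y$ is $S=1+K(Y^\dagger Y)^{-1}K^T$, and $S_0$ denotes its true value. Since $1-S^{-1}=KQK^T$, the standard Gaussian likelihood rate of a stable network is $\ell=D-I$, where

$$
D=\frac12\int\operatorname{tr}(QZ),\qquad Z=K^TS_0K,\qquad I=\frac12\int\ln\det S . \tag{2.2}
$$

The data term $D$ comes from the action at the posterior mean path. When $W>0$ it is defined for every $J$, stable or not. The fluctuation term $I$ is the information rate between hidden and observed trajectories.

We have

$$
\ell(J_0,K_0)-\ell(J,K)=\frac12\int\big[\operatorname{tr}S^{-1}S_0-M-\ln\det S^{-1}S_0\big]\ge0 . \tag{2.3}
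$$

If $K=K_0$ and $W>0$, equality forces the hidden spectra $(Y^\dagger Y)^{-1}$ to agree. The hidden correlation functions then agree, and so do the drifts. Thus $J_0$ is the only stable maximizer of the exact likelihood.

### 2.2. Fluctuation term

By the Plefka likelihood we mean the second order Gibbs potential of [1] at its stationary point. This includes the constants of the Legendre transform. They are left out of the effective action in [1], where they do not affect posterior averages, but they depend on the couplings and must be kept for learning.

The part of the potential containing the means is the exact quadratic action, and it gives $D$. The remaining part contains only connected second moments. Hence

$$
\ell^{\rm P}=D-I^{\rm P},\qquad I^{\rm P}=\frac12\int\mathcal L ,
$$

where $\mathcal L(\omega)$ is the stationary value of

$$
\begin{aligned}
&\sum_i\Big[B_i+2\operatorname{Re}(zR_i)-2-\ln\big(|z|^2(C_iB_i+|R_i|^2)\big)\Big]+\sum_a\big[B_a-1-\ln B_a\big]\\
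&\qquad+\sum_{i,l}\Big[J_{il}^2B_iC_l-J_{il}J_{li}\operatorname{Re}(R_iR_l)\Big]+\sum_{a,i}K_{ai}^2B_aC_i .
\end{aligned}\tag{2.4}
$$

Our auxiliary correlators $B$ have the opposite sign to those of [1]. Define

$$
u_i=z-\sum_lJ_{il}J_{li}R_l,\qquad n_i=1+\sum_lJ_{il}^2C_l,\qquad p_i=\sum_lJ_{li}^2B_l+\sum_aK_{ai}^2B_a .
$$

Stationarity of (2.4) gives

$$
(C_i,R_i,B_i)=\frac{(n_i,\bar u_i,p_i)}{|u_i|^2+p_in_i},\qquad B_a=\frac1{1+\sum_iK_{ai}^2C_i}, \tag{2.5}
$$

which are the stationary Plefka equations of [1]. A solution is called positive if all $C_i>0$ and all $B_i,B_a\ge0$.

We fix the branch in the usual way, using the following facts from [14]. If $\epsilon>0$ is added to each $p_i$, there is exactly one positive solution. It is the expected resolvent of the matrix-valued semicircular element built from

$$
\mathbf J_{il}=J_{il}\mathbf c_{il},\qquad \mathbf K_{ai}=K_{ai}\mathbf c_{ai},\qquad \mathbf c_{li}=\mathbf c_{il}^* ,
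$$

where the $\mathbf c_{il}$ with $i<l$ and the $\mathbf c_{ai}$ are free circular elements with trace $\tau$. In particular, with $\mathbf Y=z-\mathbf J$,

$$
C_i=\tau(\mathbf Q_{ii}),\qquad R_i=\tau\big((\mathbf Q\mathbf Y^*)_{ii}\big),\qquad \mathbf Q=(\epsilon+\mathbf Y^*\mathbf Y+\mathbf K^*\mathbf K)^{-1}. \tag{2.6}
$$

We take $\epsilon\downarrow0$. The representation (2.6) is needed only in section 3.3.4.

## 3. Learning hidden-to-hidden couplings

In this section $K=K_0$ is known. We write $X^\pm=(X\pm X^T)/2$. For a pair $e=\{i,l\}$ with $i<l$ we write $X_e=(X_{il},X_{li})$, so that

$$
X_e\cdot X'_e=2\big(X^+_{il}X'^+_{il}+X^-_{il}X'^-_{il}\big).
$$

To *flip* $e$ is to replace $J_e$ by $-J_e$. A function $\Phi(J)$ with values in $\mathbb R\cup\{+\infty\}$, not identically infinite, is *sign-blind* if it is unchanged by flips. Equivalently, it depends on $J$ only through the products $J_{il}^2$ and $J_{il}J_{li}$.

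By (2.4), $I^{\rm P}$ is sign-blind. It remains so if we add a Gaussian or Laplace penalty, or restrict the size of the couplings. It even remains so if we supply the true values of all pair products as a constraint.

### 3.1. Gaussian couplings

We use the ensemble of [1], with a separate amplitude for $K$ as in [4]. The pairs $J_{0,e}$ and the entries of $K$ are independent centred Gaussians with

$$
\mathbb EJ_{0,il}^2=\frac{j^2}N,\qquad \mathbb EJ_{0,il}J_{0,li}=\frac{\eta j^2}N,\qquad \mathbb EK_{ai}^2=\frac{k^2}N .
$$

We assume $k>0$ and

$$
M/N\to\alpha>1,\qquad -1<\eta\le1,\qquad 0<j\le j_1<\frac{\lambda}{1+\eta}. \tag{3.1}
$$

The last condition allows any coupling strength in the stable phase. "With high probability" refers to $N\to\infty$. Constants may depend on $\lambda,k,\alpha,\eta,j_1$. They never depend on $N$, and they depend on $j$ only where stated.

With high probability, for some constant $L_0$,

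$$
\|J_0\|\le3j,\qquad L_0^{-1}\le W\le L_0,\qquad \|(\zeta-J_0)^{-1}\|\le \frac{L_0}{|\zeta|}\quad(\operatorname{Re}\zeta\ge\lambda). \tag{3.2}
$$

The first two bounds follow from the spectral edges of Wigner and Wishart matrices. The third follows from [15], which shows that the least singular value of $\zeta-J_0/j$ stays bounded below at any fixed distance outside the ellipse with semi-axes $1\pm\eta$. For $\eta=1$ it is again the Wigner edge.

### 3.2. Local form of the data term

The next lemma places no restriction on the operator norm of the perturbation. This matters because flips can increase that norm greatly.

**Lemma 1.** *Let $L^{-1}\le W\le L$ and $\|J'\|\le L$. Define $D$ by (2.2) with any Hermitian weight satisfying $\|Z(\omega)\|\le Z_*$. There is $c=c(L,\lambda)$ such that, for every real matrix $U$,*

$$
\big|D(J'+U)-D(J')-\langle\nabla D(J'),U\rangle\big|\le cZ_*\|U\|_F^2 . \tag{3.3}
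$$

*On the set $\|J\|\le L$, the gradient $\nabla D=\operatorname{Re}\int YQZQ$ has operator norm at most $cZ_*$ and is $cZ_*$-Lipschitz in Frobenius norm.*

*Proof.* Let primed quantities refer to $J'$ and unprimed ones to $J'+U$. Put

$$
T=Y^\dagger Y-Y'^\dagger Y'=-Y'^\dagger U-U^TY .
$$

Then $Q=Q'-Q'TQ'+Q'TQTQ'$. Removing the constant and linear terms in $U$ leaves $Q'(TQT-U^TU)Q'$. Since $\|Q\|\le L$ and $\|YQ^{1/2}\|\le1$,

$$
\operatorname{tr}TQT=\|TQ^{1/2}\|_F^2\le\big(1+\sqrt L\,\|Y'\|\big)^2\|U\|_F^2 .
$$

Also $\|Y'\|=O(|z|)$ and $\|Q'\|=O(|z|^{-2})$. The remainder therefore has trace norm $O(|z|^{-2}\|U\|_F^2)$, and integration gives (3.3).

The linear term gives the formula for $\nabla D$. Its two bounds follow from the same estimates on $Y'$ and $Q'$, together with $dQ=Q(dJ^TY+Y^\dagger dJ)Q$. ∎

At the true network $Z=W(Y^\dagger Y)^{-1}Q^{-1}$. The gradient there is

$$
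G:=\nabla D(J_0)=\int (Y^\dagger)^{-1}WQ\,\Big|_{J=J_0}. \tag{3.4}
$$

For $J_0=0$ this becomes

$$
G=f(W),\qquad f(w)=\frac12\Big(1-\frac{\lambda}{\sqrt{\lambda^2+w}}\Big). \tag{3.5}
$$

In the exact likelihood, $G$ is cancelled by the gradient of $I$. The next lemma, proved in Appendix A, says that a finite part of $G_e$ is unrelated to the couplings on the same pair.

**Lemma 2.** *Assume (3.1). Let $h:\mathbb R^4\to\mathbb R$ satisfy $|h(v)-h(v')|\le c(1+|v|+|v'|)|v-v'|$. The average over pairs of*

$$
h\big(\sqrt N\,(G^+_{il},J^+_{0,il},G^-_{il},J^-_{0,il})\big)
$$

*differs from $\mathbb Eh(g^+,y^+,g^-,y^-)$ by $o(1)$ in probability. Here $(g^+,y^+,g^-,y^-)$ is a centred Gaussian vector whose covariance depends on the sample. With high probability this covariance is bounded, and the variance of $g^+$ given the other three components is at least a constant $\sigma^2>0$. The variance of $y^+$ tends to $j^2(1+\eta)/2$.*

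### 3.3. Results

For an estimate $\hat J$ we write

$$
d=\|\hat J-J_0\|_F,\qquad \operatorname{err}(\hat J)=\frac{d^2}{j^2N}.
$$

The trivial estimate $\hat J=0$ has error $1+o(1)$.

#### 3.3.1. Fixed points of the learning rule

Since (2.4) is stationary in the order parameters, gradient ascent on $\ell^{\rm P}$ stops when

$$
\nabla D(J)_{il}=J_{il}\int B_iC_l-J_{li}\int\operatorname{Re}(R_iR_l)\qquad(i\ne l). \tag{3.6}
$$

**Theorem 1.** *Assume (3.1) and fix $L$. There is $c>0$, independent of $j$, such that the following holds with high probability. Every $\hat J$ with $\|\hat J\|\le L$ that satisfies (3.6), for any positive solution of (2.5), has*

$$
\operatorname{err}(\hat J)\ge c/j^2 .
$$

The relative error thus diverges as the true couplings become weak.

*Proof.* Equations (2.5) give

$$
B_i\le1,\qquad |R_i|^2\le C_i,\qquad C_i\le\min\big(1/p_i,\;n_i/|u_i|^2\big).
$$

Let $C_{\max}=\max_iC_i$. With high probability, all column sums of $K_{ai}^2$ are $\alpha k^2+o(1)$ and all row sums are $k^2+o(1)$. At a maximizing node,

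$$
1\ge C_{\max}\,p_i\ge\frac{(\alpha k^2-o(1))C_{\max}}{1+(k^2+o(1))C_{\max}} .
$$

As $\alpha>1$, this bounds $C_{\max}$ uniformly in $\omega$.

The rows and columns of $\hat J$ have length at most $L$, so $n_i$ and $|u_i-z|$ are also bounded. Hence $C_i=O(|z|^{-2})$, and (3.6) gives $|\nabla D(\hat J)_e|\le c_1|\hat J_e|$ for every pair.

By Lemma 1, $\|\nabla D(\hat J)-G\|_F=O(d)$. Therefore

$$
\sum_e\big(|G_e|-c_1|J_{0,e}|\big)_+^2=O(d^2).
$$

In Lemma 2, the variable $|g^+|$ exceeds any fixed multiple of $|y^+|+|y^-|$ by at least one with probability bounded below. The left side is consequently at least $c_2N$. ∎

#### 3.3.2. Arbitrary sign-blind fluctuation terms

One might try to remove the bias by improving $I^{\rm P}$ or by adding a regularizer. The next bound covers all sign-blind choices at once.

**Theorem 2.** *Assume (3.1). There is $c(j)>0$ such that, with high probability, for every sign-blind $\Phi$ every maximizer $\hat J$ of $D-\Phi$ has*

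$$
\operatorname{err}(\hat J)\ge c(j).
$$

*The function $\Phi$ need not be continuous and may depend on $K$, on the data and on $J_0$.*

*Proof.* Obtain $J'$ from $\hat J$ by flipping a set $\mathcal F$ of pairs. Then $D(J')\le D(\hat J)$, and

$$
\langle G,J'-\hat J\rangle=-2\sum_{e\in\mathcal F}G_e\cdot\hat J_e,\qquad \|J'-J_0\|_F^2=d^2+4\sum_{e\in\mathcal F}J_{0,e}\cdot\hat J_e .
$$

Expand both values of $D$ about $J_0$ using (3.3), and call its constant $c_3$. With $\tilde G=G+2c_3J_0$ we get

$$
-\sum_{e\in\mathcal F}\tilde G_e\cdot\hat J_e\le c_3d^2 .
$$

Take $\mathcal F$ to consist of the pairs with $\tilde G_e\cdot\hat J_e<0$. The Cauchy–Schwarz inequality then gives

$$
\sum_e\big(-\tilde G_e\cdot J_{0,e}\big)_+\le c_3d^2+\|\tilde G\|_F\,d=O\big(d^2+\sqrt N\,d\big). \tag{3.7}
$$

By Lemma 2, the left side divided by $N$ equals

$$
\mathbb E\big(-(g^++2c_3y^+)y^+-(g^-+2c_3y^-)y^-\big)_++o(1).
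$$

With probability at least $1/2$, the variable $|y^+|$ is bounded below while $y^\pm$, $g^-$ and the conditional mean of $g^+$ are bounded in modulus. On this event $g^+$ still has conditional variance at least $\sigma^2$. The expectation is therefore bounded below, and (3.7) gives $d^2\ge c'(j)N$. ∎

#### 3.3.3. Weak couplings

As $j\to0$ the best constant can be found. We can also allow a correction $\Psi$ that does depend on signs, provided that

$$
\big|\Psi(J)-\Psi(0)-\langle q(W),J\rangle\big|\le c_\Psi\|J\|_F^2 \tag{3.8}
$$

for a fixed polynomial $q$ and a fixed constant $c_\Psi$. The term $\langle q(W),J\rangle$ is a sum over closed walks of bounded length with one hidden-to-hidden link. The remainder is arbitrary, subject to (3.8).

**Theorem 3.** *Assume (3.1).*

*(i) Fix $q$ and $c_\Psi$. There is $c$ such that, for each sufficiently small $j$, the following holds with high probability. For every sign-blind $\Phi$ and every $\Psi$ satisfying (3.8), every maximizer of $D-\Phi-\Psi$ has*

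$$
\operatorname{err}(\hat J)\ge\frac{1+\eta}4-c\,j^{1/3}. \tag{3.9}
$$

*(ii) Fix $w=\alpha k^2$ and $\epsilon>0$. For sufficiently large $\alpha$, and then sufficiently small $j$, there is a sign-blind $\Phi$ depending only on $K$ and the ensemble parameters such that, with high probability, every maximizer of $D-\Phi$ has*

$$
\operatorname{err}(\hat J)\le\frac{1+\eta}4+\epsilon .
$$

For symmetric couplings, half of the squared norm of $J_0$ is lost. The proof shows that the signs of the estimate are essentially dictated by $K$, whatever the data.

*Proof of (i).* Let $D^0$ and $Z^0$ be the data term and weight for data generated with $J_0=0$. Uniformly in $\omega$,

$$
Z-Z^0=|z|^{-4}\,W(\bar zJ_0+zJ_0^T)W+O(j^2) \tag{3.10}
$$

in operator norm. In particular $Z-Z^0=O(j)$.

We may assume $d\le4j\sqrt N$, so that $\|\hat J\|_F\le6j\sqrt N$. On this ball, Lemma 1 at $J'=0$ together with (3.5) and (3.8) gives

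$$
D(J)-\Psi(J)=\text{const}+\langle H,J\rangle+O(j^2N),\qquad H=(f-q)(W).
$$

Flipping all pairs with $H_{il}\hat J^+_{il}<0$ stays in the ball and cannot increase this quantity. Hence

$$
\sum_{i<l}\big(-H_{il}\hat J^+_{il}\big)_+=O(j^2N). \tag{3.11}
$$

Since $f$ is not a polynomial on any interval, $f-q$ has positive variance under the Marchenko–Pastur law. The law of $H$ is invariant under rotations. By Appendix A.1, the fraction of pairs with $|H_{il}|<\delta/\sqrt N$ is therefore $O(\delta)+o(1)$.

Let $\mathcal B$ be the set of pairs with

$$
|H_{il}|\ge\frac{\delta}{\sqrt N},\qquad H_{il}J^+_{0,il}<0,\qquad |J^+_{0,il}|\le\frac{j}{\delta\sqrt N}.
$$

The $J^+_{0,il}$ are independent of $H$ and of each other, with variance $j^2(1+\eta)/2N$. The law of large numbers gives

$$
2\sum_{\mathcal B}(J^+_{0,il})^2\ge j^2N\Big(\frac{1+\eta}4-O(\delta)\Big).
$$

On $\mathcal B$ we have $\hat J^+_{il}J^+_{0,il}\le j\delta^{-2}(-H_{il}\hat J^+_{il})_+$. Using (3.11),

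$$
\|\hat J^+-J_0^+\|_F^2\ge2\sum_{\mathcal B}\big[(J^+_{0,il})^2-2\hat J^+_{il}J^+_{0,il}\big]\ge j^2N\Big(\frac{1+\eta}4-O(\delta)-O(j\delta^{-2})\Big). \tag{3.12}
$$

Taking $\delta=j^{1/3}$ proves (3.9).

*Proof of (ii).* For $\alpha\ge4$ and fixed $w$, the constants in Lemma 1 and (3.10) are uniform in $\alpha$. Also $\|W-w\|=O(\alpha^{-1/2})$ with high probability.

Apply Lemma 1 at $J'=0$ with weight $Z-Z^0$, and use $\bar zJ+zJ^T=2\lambda J^+-2\mathrm i\omega J^-$. On the ball $\|J\|_F\le2j\sqrt N$ this gives

$$
D(J)-D^0(J)=\text{const}+\sum_\pm h_\pm\langle J^\pm,J_0^\pm\rangle+O\big((j+\alpha^{-1/2})j^2N\big), \tag{3.13}
$$

with positive constants

$$
(h_+,h_-)=\int\frac{2w^2\,(\lambda^2,\ \omega^2)}{|z|^4(|z|^2+w)^2}.
$$

Let $\bar D(J)$ be the maximum of $D^0$ over all networks obtained from $J$ by flips. Define

$$
\Phi(J)=\bar D(J)+\frac12\sum_\pm h_\pm\|J^\pm\|_F^2
$$

on the ball, and $\Phi=+\infty$ outside it. This function is sign-blind. Up to a constant and the error in (3.13),

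$$
D-\Phi=-(\bar D-D^0)-\frac12\sum_\pm h_\pm\|J^\pm-J_0^\pm\|_F^2 , \tag{3.14}
$$

and $\bar D-D^0\ge0$.

We now construct a competitor. Put $H=f(W)$, $s_{il}=\operatorname{sgn}H_{il}$ and $\delta=j^{1/3}$. Define $J_1$, which lies in the ball, by

$$
J_1^-=J_0^-,\qquad J^+_{1,il}=s_{il}\max\big(s_{il}J^+_{0,il},\ \delta j/\sqrt N\big)\quad(i\ne l).
$$

Write $o_j(1)$ for quantities that vanish as $j\to0$ at fixed $\alpha$. The law of large numbers gives

$$
\|J_1^+-J_0^+\|_F^2=j^2N\Big(\frac{1+\eta}4+o_j(1)\Big).
$$

Let $J_2$ be a flipped version of $J_1$ that attains $\bar D(J_1)$. Since $D^0(J_2)\ge D^0(J_1)$, Lemma 1 shows that $|H_{il}J^+_{1,il}|$ sums to $O(j^2N)$ over the flipped pairs. Each flipped pair with $|H_{il}|\ge\delta/\sqrt N$ contributes at least $\delta^2j/N$.

At fixed $\alpha$, the flipped fraction is thus $O(j\delta^{-2}+\delta)=o_j(1)$. The fourth powers of the entries of $J_1$ sum to $O(j^4)$, so Cauchy–Schwarz gives $\|J_2-J_1\|_F^2=o_j(1)j^2N$.

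At $J_2$ the first term of (3.14) vanishes. Comparing a maximizer with $J_2$ yields

$$
\sum_\pm h_\pm\|\hat J^\pm-J_0^\pm\|_F^2\le j^2N\Big(h_+\frac{1+\eta}4+o_j(1)+O(\alpha^{-1/2})\Big).
$$

By (3.12), the symmetric part already accounts for the leading term on the right. The antisymmetric part therefore contributes only $o_j(1)+O(\alpha^{-1/2})$ to the relative error, and (ii) follows. ∎

#### 3.3.4. Strong couplings

For the Plefka likelihood itself, some restriction on the couplings is needed for a maximizer to exist. Stability is not enough. The following example uses no randomness.

**Theorem 4.** *Let $N\ge4$ and $K\ne0$, and let the data come from any stable network. There are networks $J(s)$, with all eigenvalues of $J(s)-\lambda$ having real part $-\lambda$, such that for large $s$*

$$
I^{\rm P}\le\frac{\|K\|_F^2}{2\lambda},\qquad \min(D,I)\ge c\sqrt s ,
$$

*where $c=c(K)>0$. In particular $\ell^{\rm P}\to+\infty$.*

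*Proof.* Relabel the nodes so that the third column of $K$ is nonzero. Take two identical oscillators, one driving the other:

$$
J_{12}=-J_{21}=J_{34}=-J_{43}=\Omega,\qquad J_{31}=J_{42}=s,\qquad \Omega=s^2/\lambda .
$$

All other couplings vanish. The eigenvalues of $J$ lie in $\{0,\pm\mathrm i\Omega\}$.

In the exact dynamics the oscillators are in resonance. With $v=(1,\mathrm i)/\sqrt2$ and $\zeta=z-\mathrm i\Omega$,

$$
Y^{-1}(v,0,0)=(v/\zeta,\ sv/\zeta^2,\ 0).
$$

Put $\kappa=|K(0,v,0)|>0$. For large $s$ and $|\zeta|^2\le\kappa s/2$, applying $K$ to this vector gives a vector of length at least one. So $S$ has an eigenvalue at least two on a frequency interval of length of order $\sqrt s$. Since $S,S_0\ge1$, both $D$ and $I$ are at least $\frac12\int\operatorname{tr}(1-S^{-1})\ge c\sqrt s$.

For the Plefka term, replace $K$ by $\sqrt\theta K$ with $0\le\theta\le1$. The operator $\mathbf Y$ is block triangular, and each diagonal block is $z$ plus an anti-Hermitian operator. It is therefore invertible, and the solution (2.6) at $\epsilon=0$ is smooth in $\theta$. Moreover $C_i$ decreases with $\theta$. Stationarity of (2.4) gives

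$$
\partial_\theta\mathcal L=\sum_{a,i}K_{ai}^2B_aC_i\le\sum_{a,i}K_{ai}^2\,C_i\big|_{\theta=0}. \tag{3.15}
$$

At $\theta=0$ all $B_i$ vanish. The four coupled nodes share the response $R=1/(z+\Omega^2R)$, the transform of a semicircle law on the imaginary axis. It satisfies $|R|\le1/\Omega$ and $\int\operatorname{Re}R=1/2$. Equations (2.5) give

$$
C_1=C_2=\frac{\operatorname{Re}R}{\lambda}\le\frac1{s^2},\qquad C_3=C_4=C_1(1+s^2C_1)\le2C_1 .
$$

The other nodes have $C_i=|z|^{-2}$. Hence $\int C_i\le1/\lambda$ for all $i$.

Finally, $\mathcal L|_{\theta=0}=-4\operatorname{Re}[2\ln(zR)+\Omega^2R^2]$. The bracket is analytic for $\operatorname{Re}z>0$ and is $O(|z|^{-2})$, so its frequency integral vanishes. Integrating (3.15) over $\theta$ and $\omega$ completes the proof. ∎

## 4. Learning hidden-to-observed couplings

We now suppose that $J=J_0=0$ is known and that $K$ is to be learned. We choose units with $\lambda=1$. The data determine only $V=KK^T$, whose eigenvalues we call $v_1,\dots,v_M$. The exact information rate is

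$$
I=\frac12\sum_m\big(\sqrt{1+v_m}-1\big).
$$

Below, $X$ is a semicircular variable of unit variance, so that $\mathbb E|X|=8/(3\pi)$.

### 4.1. A sharp bound on the fluctuation term

In Theorem 4 the ratio $I/I^{\rm P}$ diverges. Without hidden-to-hidden couplings this cannot happen. The formula (4.2) used below is the deterministic equivalent of [12]. A related minimum principle for determinants of semicircular elements appears in [13].

**Theorem 5.** *For $J=0$ and every real matrix $K$,*

$$
I^{\rm P}\ge\frac12\sum_m\mathbb E\big(\sqrt{1+v_mX^2}-1\big). \tag{4.1}
$$

*Equality holds if each row and column of $K$ has at most one nonzero entry. Consequently $I\le\kappa_*I^{\rm P}$, with the optimal constant*

$$
\kappa_*=\sup_{v>0}\frac{\sqrt{1+v}-1}{\mathbb E\sqrt{1+vX^2}-1}\le\Big(\frac{3\pi}8\Big)^2 .
$$

Numerically, $\kappa_*\approx1.19$.

*Proof.* Put $t=|z|^2$ and $B=\operatorname{diag}(B_a)$. Eliminating the hidden order parameters from (2.4) gives

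$$
\mathcal L=\min_{B>0}\Big\{\sum_i\ln\Big(1+\frac{(K^TBK)_{ii}}t\Big)+\sum_a(B_a-1-\ln B_a)\Big\}. \tag{4.2}
$$

The stationary point is the minimum because the expression is strictly convex and coercive in the variables $\ln B_a$.

By Hadamard's inequality, the expression in braces is at least

$$
\ln\det(B^{-1}+V/t)+\operatorname{tr}B-M .
$$

Fiedler's inequality [16] states that the determinant of a sum of two positive semidefinite matrices is at least the product of the sums of their eigenvalues, taken in the same order. Therefore

$$
\mathcal L\ge\sum_m\mathcal L_1(v_m/t),\qquad \mathcal L_1(r)=\min_{b>0}\big[\ln(1/b+r)+b-1\big].
$$

In the stated equality case, (4.2) separates into exactly these scalar problems.

The minimizing $b$ solves $b+rb^2=1$, so $b=\mathbb E(1+rX^2)^{-1}$. Then $\mathcal L_1'(r)=b^2=\mathbb E[X^2/(1+rX^2)]$, and hence $\mathcal L_1(r)=\mathbb E\ln(1+rX^2)$. Integration over frequency gives (4.1).

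For the bound on $\kappa_*$, put $\mu=\mathbb E|X|$. Convexity in $|X|$ and concavity in $v$ give

$$
\mathbb E\sqrt{1+vX^2}-1\ge\sqrt{1+\mu^2v}-1\ge\mu^2(\sqrt{1+v}-1). \qquad ∎
$$

### 4.2. Results

Define

$$
F(v)=2(1+v)^{3/2}\,\mathbb E\frac{X^2}{\sqrt{1+vX^2}}-2-v .
$$

**Theorem 6.** *Let $J=J_0=0$, and let $K_0$ have independent centred Gaussian entries of variance $k^2/N$. Then $\ell^{\rm P}$ attains its maximum, and every maximizer $\hat K$ has the following properties.*

*(i) If $M$ is fixed and $N\to\infty$, then $\hat K\hat K^T\to\hat v\,\mathbb 1$ in probability, where $\hat v$ is the unique root of $F(\hat v)=k^2$. The true limit is $k^2\mathbb 1$. One has $\hat v>k^2$ for all $k>0$, and*

$$
\hat v\sim\sqrt{2/3}\;k\quad(k\to0),\qquad \hat v\sim\frac{3\pi}{16-3\pi}\,k^2\quad(k\to\infty).
$$

*(ii) If $M/N\to\alpha\in(0,\infty)$ and $0<k\le1$, then with high probability*

$$
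\|\hat K\|_F^2\ge\frac{c(\alpha)}{k}\,\|K_0\|_F^2,\qquad c(\alpha)>0 .
$$

*Proof.* We first study $F$. Weighting the law of $X^2$ by $X^2$ gives the law of $2+X$. Expanding in $X$,

$$
F(v)=2g(v)\sum_{n\ge0}a_n\Big(\frac v{1+2v}\Big)^{2n}-2-v,\qquad g(v)=\frac{(1+v)^{3/2}}{(1+2v)^{1/2}},
$$

where $a_n=\binom{-1/2}{2n}\mathbb EX^{2n}>0$, with $a_0=1$ and $a_1=3/8$.

Put $r=\sqrt{(1+v)/(1+2v)}\in(2^{-1/2},1)$. Then $2g'=3r-2r^3>1$, so $F$ increases strictly from $F(0)=0$. The series gives $F\sim\frac32v^2$ at zero, and the definition gives $F\sim(\frac{16}{3\pi}-1)v$ at infinity.

Let $b\in(0,1)$ solve $b+vb^2=1$. Cauchy–Schwarz gives

$$
(1+v)\Big(\mathbb E\frac{X^2}{\sqrt{1+vX^2}}\Big)^2\le(1+v)b^2=1-b+b^2<1 ,
$$

so $F(v)<v$. These facts prove the stated properties of $\hat v$.

Next, the frequency integral in (2.2) gives

$$
D=\tfrac14\operatorname{tr}\Big[V(1+V)^{-1/2}+V_0\big(1-(1+V)^{-1/2}\big)\Big].
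$$

Let $e_m$ be orthonormal eigenvectors of $V$. By Theorem 5,

$$
\ell^{\rm P}(K)\le\sum_m\varphi\big(v_m,\ e_m^TV_0e_m\big),\qquad \varphi(v,v_0)=\int_0^v\frac{v_0-F(u)}{8(1+u)^{3/2}}\,du . \tag{4.3}
$$

The last integral is an ordinary one, and the expression for $\varphi$ is checked by differentiating in $v$. Equality holds for diagonal $K$.

The function $\varphi(\cdot,v_0)$ has a unique maximum at $F^{-1}(v_0)$ and tends to $-\infty$ at infinity. Since $\ell^{\rm P}$ is continuous, a maximizer exists.

For (i), we have $V_0\to k^2\mathbb 1$ and $|\partial_{v_0}\varphi|\le1/4$. Compare $\hat K$ with the diagonal matrix with entries $\sqrt{\hat v}$. By (4.3), the eigenvalues of $\hat K\hat K^T$ satisfy

$$
\sum_m\varphi(v_m,k^2)\ge M\varphi(\hat v,k^2)-o(1).
$$

Hence every $v_m\to\hat v$.

For (ii), with high probability $(V_0)_{aa}\ge k^2/2$ for all $a$, and $\|V_0\|\le2k^2(1+\sqrt\alpha)^2$. Take a diagonal $K$ with $\min(M,N)$ squared entries equal to $c_4k$. Since $F(v)=O(v^2)$, a small enough $c_4$ gives $\ell^{\rm P}\ge c_5k^3N$.

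On the other hand, $F\ge0$ and (4.3) give

$$
\ell^{\rm P}(\hat K)\le\tfrac18\|V_0\|\,\|\hat K\|_F^2 .
$$

Thus $\|\hat K\|_F^2\ge c_6kN$, while $\|K_0\|_F^2\sim\alpha k^2N$. ∎

## 5. Conclusion

We have studied whether the Extended Plefka Expansion of [1] can be carried over from inferring hidden states to learning couplings. In the stable Gaussian ensemble with $\eta>-1$ and $\alpha>1$, infinite data determine the hidden couplings exactly, yet every sign-blind fluctuation term leaves an error of order one. At weak coupling this error is asymptotically at least $(1+\eta)/4$, and no larger constant holds for all $\alpha$. Without hidden-to-hidden couplings, weak hidden-to-observed couplings of amplitude $k$ are estimated with an amplitude of order at least $\sqrt{\lambda k}$.

These bounds do not affect the use of the expansion for state inference at known couplings. They show that consistent learning needs information about the signs of products of couplings around loops. By Theorem 3, a correction of the form (3.8) does not supply enough of it as $j\to0$.

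Several questions remain. We have not derived the higher orders of the expansion, and we do not claim that they have exactly the form (3.8). For $\alpha<1$, rotations of the unobserved hidden directions leave the data unchanged, so the error would have to be measured modulo these rotations. Feedback from observed to hidden nodes changes the data term and would need a separate analysis.

## Appendix A. Proof of Lemma 2

### A.1. Entries of randomly rotated matrices

Let $X_1,\dots,X_4$ be real matrices of bounded operator norm, and let $O$ be Haar distributed on $SO(N)$. For $h$ as in Lemma 2, consider the average over pairs of $h\big(\sqrt N(OX_pO^T)_{il},\ p=1,\dots,4\big)$. We claim that it differs by $o(1)$ in probability from the Gaussian expectation with covariance

$$
\Sigma_{pq}=\frac{\langle X_p,X_q\rangle}N-\frac{\operatorname{tr}X_p\,\operatorname{tr}X_q}{N^2}. \tag{A.1}
$$

An off-diagonal entry is $u^TX_pv$, where $u,v$ are a uniformly random orthonormal pair. Given $v$, the vector $u$ is a normalized Gaussian vector in $v^\perp$. So the variables $\sqrt N\,u^TX_pv$ are within $o(1)$ in $L^2$ of Gaussians with covariance

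$$
v^TX_p^TX_qv-(v^TX_pv)(v^TX_qv).
$$

Each quadratic form in $v$ has variance $O(1/N)$, so this covariance approaches (A.1). This gives the mean of the average.

As a function of $O$, the average is $O(N^{-1/2})$-Lipschitz in Frobenius norm. A function on $SO(N)$ with Lipschitz constant $\gamma$ has variance $O(\gamma^2/N)$ [17]. The claim follows, uniformly over matrices of bounded norm.

### A.2. The gradient determines the feedback matrix

Let $G(J,K)$ be given by (3.4), now allowing $J$ to have a diagonal. Suppose $(J,K)$ obeys bounds of the form (3.2). Recall from [1, 3] the stabilizing solution $A$ of the Riccati equation and the posterior covariance $C^*=\int Q$:

$$
A^2-A(J-\lambda)-(J-\lambda)^TA=W, \tag{A.2}
$$

$$
PC^*+C^*P^T+1=0,\qquad P=J-\lambda-A . \tag{A.3}
$$

Equation (A.2) gives $(\mathrm i\omega-P)^\dagger(\mathrm i\omega-P)=Y^\dagger Y+W$. Hence $\det S=|\det(\mathrm i\omega-P)|^2/|\det Y|^2$. Both $P$ and $J-\lambda$ have their spectrum in the left half-plane, so integration yields $I=\frac12\operatorname{tr}A$.

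Differentiate (A.2) in $J$, multiply by $C^*$ and take the trace. Using (A.3), we find $d\operatorname{tr}A=2\langle AC^*,dJ\rangle$. By (2.3), the gradients of $D$ and $I$ agree at the true network, so $G=AC^*$. Consequently

$$
2G^+=AC^*+C^*A=(J-\lambda)C^*+C^*(J-\lambda)^T+1 . \tag{A.4}
$$

At fixed $J$, these equations let us recover $W$ from $G^+$ in three steps.

1. The second form in (A.4) gives $C^*=\int Y^{-1}(1-2G^+)(Y^\dagger)^{-1}$. By (3.2), this is a Lipschitz function of $G^+$ in Frobenius norm.
2. The matrix $C^*=\int Q$ is bounded above and below by positive constants. The first form in (A.4) therefore determines $A$, bounds its operator norm, and makes it a Lipschitz function of $G^+$ and $C^*$.
3. Equation (A.2) gives $W$ as a Lipschitz function of $A$.

Thus, for two matrices $K,K'$ obeying (3.2),

$$
\|W-W'\|_F\le c_7\,\|G^+(J,K)-G^+(J,K')\|_F . \tag{A.5}
$$

### A.3. Completion of the proof

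Add independent $\mathcal N(0,j^2(1+\eta)/N)$ diagonal entries to $J_0$ and call the result $\tilde J$. This changes $J_0$ by $o(1)$ in operator norm. By (3.4) it changes $G$ by $o(1)$ as well, so the averages in Lemma 2 change by $o(1)$.

The law of $(\tilde J,K)$ is invariant under $(\tilde J,K)\mapsto(O\tilde JO^T,KO^T)$, which sends $G$ to $OGO^T$. We may therefore apply A.1 to $(G^+,\tilde J^+,G^-,\tilde J^-)$. The covariance is bounded, and the variance of $y^+$ has the stated limit.

Symmetric and antisymmetric matrices are orthogonal. By (A.1), the conditional variance of $g^+$ is thus

$$
N^{-1}\operatorname{dist}_F\big(G^+,\operatorname{span}\{1,\tilde J^+\}\big)^2 . \tag{A.6}
$$

Fix $\tilde J$ obeying the bounds above. The projection of $G^+$ on this span lies in a disc of radius $O(\sqrt N)$. Cover the disc by a net of mesh $\sigma\sqrt N$ with $O(\sigma^{-2})$ points. If (A.6) is less than $\sigma^2$, then $G^+$ lies within $2\sigma\sqrt N$ of a net point.

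Let $\pi_0$ be the probability that $K$ obeys (3.2) and that this happens for a given net point. If it happens for two independent matrices $K,K'$, then (A.5) applies. Hence

$$
\pi_0^2\le\mathbb P\big(\|W-W'\|_F\le4c_7\sigma\sqrt N\big).
$$

Since $\|W-W'\|_F^2/N\to2\alpha k^4$ in probability, the right side tends to zero once $16c_7^2\sigma^2<2\alpha k^4$. A union bound over the net shows that (A.6) is at least $\sigma^2$ with high probability. ∎
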